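# Definability on data graphs: what does it cost to exclude a minor?

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation on the nodes of a data graph is definable in a query language if it is the answer to some query of that language. Praveen and Srivathsan showed that definability is EXPSPACE-complete for path queries that can compare arbitrary data values along a path. They asked what happens when only "good" queries are allowed.

We answer this question whenever goodness is given by a minor-closed class $\mathcal C$ of graphs. A path and the comparisons made along it form a graph, which we require to lie in $\mathcal C$. The class is fixed, while the alphabet and the data values are part of the input. Consider paths, outerplanar graphs, planar graphs and all graphs, in this order. According to the first of these families that is not contained in $\mathcal C$, definability is in P, PSPACE-complete, EXPTIME-complete or undecidable.

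Thus decidability is lost at planar comparisons, and returns only when no minor is excluded. Our reduction also shows that definability by the intersection of two regular expressions with equality is undecidable. Finally, consider unions of conjunctive queries whose graphs, answer variables included, lie in $\mathcal C$. For relations of arbitrary arity, definability by such unions is decidable exactly when $\mathcal C$ has bounded treewidth or contains all graphs.

## 1 Introduction

A data graph has edges labeled by letters and nodes labeled by data values, which queries may test for equality. Libkin and Vrgoč [12] extended regular expressions in two ways to query such graphs. Regular expressions with memory (REM) store values in registers. Regular expressions with equality (REE) compare only the two ends of a subexpression. The *definability problem* asks whether a given relation on a given data graph is the answer to some query. It is the first question to settle when a query or a schema mapping has to be inferred from an example.

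Praveen and Srivathsan [17] proved that this problem is EXPSPACE-complete for REM. They noted that the queries found by their procedures have little structure, and proposed to study definability by "good" queries.

For conjunctive queries, the standard way to impose structure is to restrict the graph of the query. Path queries have graphs too. Take the positions of a matched path as vertices, join consecutive positions, and join two positions when the query compares their values. Standard regular expressions give paths, REE give outerplanar graphs, and REM can give any graph with a Hamiltonian path. Every class $\mathcal C$ of graphs therefore determines a query language, and a problem that we call $\mathcal C$-definability. One might expect its complexity to grow with $\mathcal C$ until it reaches EXPSPACE. We show that it becomes undecidable on the way.

**Contributions** Fix any minor-closed class $\mathcal C$. The alphabet and the set of data values are part of the input throughout.

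1. We determine the complexity of $\mathcal C$-definability (Theorem 16). It is
   - in P, if $\mathcal C$ excludes a path;
   - PSPACE-complete, if $\mathcal C$ contains all paths but excludes an outerplanar graph;
   - EXPTIME-complete, if $\mathcal C$ contains all outerplanar graphs but excludes a planar graph;
   - undecidable, if $\mathcal C$ contains all planar graphs but excludes some graph.

   The one remaining class, that of all graphs, is the EXPSPACE-complete case of [17].
2. Definability by the intersection of two REEs is undecidable (Corollary 15). In expressive power this language lies between REE and REM, and definability is decidable for both of those.
3. Definability by unions of conjunctive queries whose graphs lie in $\mathcal C$ is decidable if and only if $\mathcal C$ has bounded treewidth or contains all graphs (Theorem 17). The graph of a query includes its answer variables, and the undecidability proof uses an arity that depends on $\mathcal C$.

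The main difficulty is to prove undecidability for every excluded minor. We build instances in which a defining query has to carry information across many crossings. At each crossing it has two options. It can contain two disjoint paths that really cross, or it can contain a planar proof that a certain loop is contractible. The first option cannot be taken everywhere without creating the excluded minor. Whether the second is available is an instance of the word problem for groups.

The boundary between PSPACE and EXPTIME needs a structural result: graphs with a Hamiltonian path that exclude a fixed outerplanar minor have bounded pathwidth.

**Related work** Antonopoulos, Neven and Servais [1] proved that definability by standard regular expressions is PSPACE-complete, and our PSPACE lower bound is theirs. For conjunctive queries the problem is coNEXPTIME-complete [26]. Barceló and Romero [2] showed that bounding the treewidth of the quantified part lowers this to EXPTIME, and gave a polynomial-time test for unions of such queries. Classifications by the shape of the query are known for query evaluation [5, 9]. We know of no earlier one for definability on data graphs. Our EXPTIME case conflicts with the PSPACE bound for REE stated in [17], unless the two classes coincide. We explain this at the end of Section 3.

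Planarity is known to cause undecidability in counting problems. Mančinska and Roberson [15] showed this for the equality of homomorphism counts from planar graphs, and Seppelt [21] conjectured the same for all proper minor-closed classes of unbounded treewidth. Cai, Maran and Young [3] and Whistler [25] prove undecidability results about planar counting gadgets. These results also originate in the word problem, and [25] reads planar networks as van Kampen diagrams. Our problem concerns the existence of matches rather than their number, and our reduction must defeat non-planar queries as well.

Our algorithms follow the use of treewidth for automata with auxiliary storage in [14]. Large pathwidth in 2-connected graphs forces a large outerplanar or apex-forest minor [7, 11]. Our structural result shows that a Hamiltonian path always forces the former.

## 2 Preliminaries

A *data graph* $G=(V,E,\rho)$ over a finite alphabet $\Sigma$ has edges $E\subseteq V\times\Sigma\times V$ and a map $\rho$ from $V$ to an infinite set of data values. A path $v_0a_1v_1\cdots a_mv_m$ in $G$ has the *data path* $\rho(v_0)a_1\rho(v_1)\cdots a_m\rho(v_m)$. For a set $L$ of data paths, $L(G)$ is the set of pairs $(v_0,v_m)$ joined by a path whose data path is in $L$.

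An REE is built from $\varepsilon$ and letters using $+$, concatenation, $e^+$, $e_=$ and $e_{\neq}$. The last two keep those data paths of $e$ whose first and last values are equal, respectively different. We need only two facts about REM [12, 17]. They can store the current value in any of their registers and compare later values with it. Their languages are closed under permutations of the data values.

The word *graph*, used alone, means a finite simple undirected graph. A *model* of a graph $K$ in a graph $H$ assigns disjoint connected *branch sets* of $H$ to the vertices of $K$, so that adjacent vertices receive sets joined by an edge. If a model exists, $K$ is a *minor* of $H$.

### 2.1 Query languages given by patterns

**Definition 1 (Pattern).** A *pattern* $p$ consists of a word $a_1\cdots a_m$ and a set of *arcs* $(i,j)$ with $0\le i<j\le m$, each marked as an equality or an inequality. Its language $L(p)$ consists of the data paths $d_0a_1d_1\cdots a_md_m$ with $d_i=d_j$ for every equality arc and $d_i\ne d_j$ for every inequality arc. We write $p(G)$ for $L(p)(G)$. The *comparison graph* $\Gamma(p)$ has vertices $0,\dots,m$, the edges $\{i-1,i\}$, and an edge for each arc.

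Arcs $(i,j)$ and $(k,l)$ *cross* if $i<k<j<l$. A pattern is *one-page* if no two arcs cross. It is *two-page* if its arcs can be split into two sets without crossings. Draw the positions on a line, with one page above it and the other below. This shows that $\Gamma(p)$ is outerplanar in the first case and planar in the second.

**Example 2.** The pattern with word $aaa$ and equality arcs $(0,2)$ and $(1,3)$ is two-page. Its language is the intersection of the languages of $(aa)_=\,a$ and $a\,(aa)_=$.

### 2.2 Definability problems

**Definition 3.** Let $\mathcal P$ be a set of patterns. A binary relation $S$ on $G$ is *$\mathcal P$-definable* if it is a union of relations $p(G)$ with $p\in\mathcal P$. For a class $\mathcal C$ of graphs, *$\mathcal C$-definability* is the problem of deciding this, given $G$ and $S$, for $\mathcal P=\{p:\Gamma(p)\in\mathcal C\}$.

A *witness* for $(u,v)\in S$ is a pattern $p$ with $(u,v)\in p(G)\subseteq S$. Thus $S$ is $\mathcal P$-definable if and only if each of its pairs has a witness in $\mathcal P$. In particular finite unions suffice. As observed in [17], iteration adds no definable relations.

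**Lemma 4.** *A relation is definable by an REM if and only if it is definable by patterns. It is definable by an REE if and only if it is definable by one-page patterns. It is definable by a union of languages $L(e_1)\cap L(e_2)$, with $e_1,e_2$ REEs, if and only if it is definable by two-page patterns.*

*Proof.* A pattern is expressed by an REM with one register for each position. Conversely, an REM language is a union of orbits under permutations of the data values. Each orbit is the language of a pattern that compares all pairs of positions.

The arcs of a one-page pattern are properly nested, so reading them as brackets gives an REE. Conversely, by induction on the expression, every REE language is a union of languages of one-page patterns.

Finally, the language of a two-page pattern is the intersection of the languages of its two pages. Any nonempty intersection of two one-page languages arises in this way. ∎

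Our lower bounds for patterns are easier to describe with automata. A *data word* is a sequence $u=(a_1,d_1)\cdots(a_m,d_m)$. Using fresh letters $\triangleright,\triangleleft$ and a fresh value $\#$, put

$$\langle u\rangle=\#\triangleright\#\,a_1d_1\cdots a_md_m\triangleleft\#.$$

We say that $u$ *satisfies* $p$ if $\langle u\rangle\in L(p)$. A comparison involving one of the three $\#$ positions has the same outcome for all data words of a given length, so we will ignore these positions.

Let $\mathcal A^+,\mathcal A^-$ be nondeterministic finite automata over $\Sigma\times\Delta$, for a finite set $\Delta$ of data values. A pattern *separates* them if it is satisfied by some word accepted by $\mathcal A^+$ and by no word accepted by $\mathcal A^-$.

**Lemma 5.** *From $\mathcal A^+$ and $\mathcal A^-$ one can compute, in polynomial time, a data graph and a singleton relation whose witnesses are exactly the separating patterns.*

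*Proof.* For each automaton take nodes $s,f$ with value $\#$. For each state $q$ and each $d\in\Delta\cup\{\#\}$, take a node $(q,d)$ with value $d$. Add the edges

- $s\xrightarrow{\triangleright}(q,\#)$ for initial states $q$;
- $(q,d)\xrightarrow{a}(q',d')$ for transitions from $q$ to $q'$ on $(a,d')$;
- $(q,d)\xrightarrow{\triangleleft}f$ for final states $q$.

The data paths from $s$ to $f$ are the $\langle u\rangle$ with $u$ accepted. Take the disjoint union of the two data graphs and let $S=\{(s^+,f^+)\}$. A pattern that returns $(s^+,f^+)$ starts with $\triangleright$ and ends with $\triangleleft$. The only other pair it can return is $(s^-,f^-)$. ∎

## 3 Queries with comparison graphs of bounded width

We first give the algorithms, then determine where pathwidth is bounded, and finish with a lower bound.

### 3.1 Upper bounds

The *shape* of a pattern is obtained by erasing its letters. It is a directed multigraph with three kinds of edges: steps, equalities and inequalities. Call $\mathcal P$ *MSO-definable* if membership depends only on the shape and is expressed by a monadic second-order sentence about it, with quantification over vertices and edges.

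The one-page patterns are MSO-definable. So are the patterns with comparison graph in a minor-closed class, since such a class has finitely many minimal excluded minors [20].

**Lemma 6.** *Let $\mathcal P$ be MSO-definable. If its comparison graphs have bounded treewidth, then $\mathcal P$-definability is in EXPTIME. If they have bounded pathwidth, it is in PSPACE.*

*Proof.* The pattern of length $0$ is tested separately. Choose $k$ so that every comparison graph has a decomposition whose bags have size at most $k$ and all contain the first and last positions.

A *fragment* is a directed multigraph whose edges are labeled by letters, $=$ or $\ne$, and in which some vertices carry distinct names from $\{1,\dots,k\}$. It is *atomic* if it is a single named vertex or a single edge with named ends. We use two operations. *Gluing* takes the disjoint union of two fragments and identifies equally named vertices. *Forgetting* removes a name.

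A pattern is a fragment whose first and last positions are named $1$ and $2$. Following a decomposition, every pattern in $\mathcal P$ can be built from atomic fragments. For a path decomposition, one argument of each gluing can be taken atomic.

By Courcelle's theorem [6], there is an equivalence of finite index on shapes of fragments that is compatible with both operations, and for which the shapes of $\mathcal P$ form a union of classes. It does not depend on the input.

For a fragment $H$ with set of names $I$, consider the maps from its vertices to $V$ that satisfy all its edges. Let $H(G)\subseteq V^I$ be the set of their restrictions to the named vertices. The *summary* of $H$ consists of $I$, the class of its shape, and $H(G)$. On the last component, gluing acts as natural join and forgetting as projection. So summaries have polynomial size, and the operations on them take polynomial time. The summary tells us whether a fragment is a witness in $\mathcal P$ for a given pair.

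Closing the atomic summaries under the two operations takes exponential time. For bounded pathwidth, we instead guess the operations one at a time for each pair of $S$, and store only the current summary. Savitch's theorem then gives PSPACE. ∎

### 3.2 Excluding an outerplanar graph

Trees have unbounded pathwidth, so excluding an outerplanar graph does not bound pathwidth in general. Comparison graphs, however, have Hamiltonian paths.

**Lemma 7.** *If a minor-closed class $\mathcal C$ excludes an outerplanar graph, then the members of $\mathcal C$ that have a Hamiltonian path have bounded pathwidth.*

*Proof.* Since $\mathcal C$ excludes a planar graph, there is $n\ge3$ such that all its members have treewidth less than $n-1$ [19]. This has the following consequence.

> $(*)$ No graph in $\mathcal C$ has two families, each consisting of $n$ pairwise disjoint connected sets, such that every set in the first family meets every set in the second.

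Otherwise the unions of one set from each family would form a bramble of order at least $n$, which forces treewidth at least $n-1$ [23].

We define graphs $O_h$ with two terminals. The graph $O_0$ is an edge. To obtain $O_{h+1}$, join two copies of $O_h$ in series and add an edge between the two outer terminals. Every outerplanar graph is a minor of some $O_h$: complete it to a triangulated polygon and use induction, starting from a boundary edge. We suppose that the lemma fails and show that $\mathcal C$ contains every $O_h$.

An *$(r,j)$-system* is a model of the complete binary tree of height $r$, together with $j$ pairwise disjoint paths that each meet the branch set of every leaf. Large pathwidth forces any given forest as a minor [18]. Using Hamiltonian paths, we see that $\mathcal C$ has $(r,1)$-systems for all $r$. By $(*)$ it has no $(r,n)$-system with $2^r\ge n$. Let $j$ be largest such that $\mathcal C$ has $(r,j)$-systems for all $r$, and fix $a$ such that it has no $(a,j+1)$-system.

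Take $H\in\mathcal C$ with an $(r,j)$-system, where $r$ is as large as needed. Let $Q$ be one of its paths, with a fixed direction. For a tree node $x$, let $M_x$ be the union of the branch sets of $x$ and its descendants. The *span* $Q_x$ is the shortest subpath of $Q$ containing $Q\cap M_x$. The span of a descendant of $x$ is contained in $Q_x$.

*Claim 1. Every node $x$ of height at least $a+1$ has two descendants at distance $a+1$ with disjoint spans.*

Otherwise these spans are pairwise intersecting subpaths of $Q$, so they share a vertex $v$. Choose a child $x'$ of $x$ with $v\notin M_{x'}$. For each descendant $z$ of $x'$ at distance $a$, we have $v\in Q_z$ and $v\notin M_z$. Hence $M_z$ meets both components of $Q-v$. Take the subtree from $x'$ down to these nodes, and use the sets $M_z$ as the branch sets of its leaves. Replacing $Q$ by the two components gives an $(a,j+1)$-system, a contradiction.

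By iterating Claim 1 we get a constant $c$ such that every node of height at least $c$ has $n$ descendants at distance $c$ with pairwise disjoint spans. Put $b=(n+1)c$.

*Claim 2. Every node $x$ of height at least $b$ has a descendant $z$ at distance $b$ with the following property. There is a path $R$ in $H[M_x\setminus M_z]$ whose ends lie on $Q$, on opposite sides of $Q_z$, and which has no other vertex on $Q$.*

Let $x_0=x$. For $i=1,\dots,n$, choose three descendants of $x_{i-1}$ at distance $c$ with disjoint spans, and let $x_i$ be the one whose span is in the middle. The sets $B_i=M_{x_{i-1}}\setminus M_{x_i}$ are connected and pairwise disjoint. Each meets $Q$ on both sides of $Q_{x_n}$.

Now choose $n$ descendants of $x_n$ at distance $c$ with disjoint spans. By $(*)$, one of them, say $z$, has a span that misses some $B_i$. Let $R$ be a shortest path in $H[B_i]$ between the two components of $Q-Q_z$. This proves the claim.

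*Claim 3. If $x$ has height at least $1+h(a+b+1)$, then $H[M_x\cup V(Q_x)]$ has a model of $O_h$ in which the branch sets of the two terminals contain the first and the last vertex of $Q_x$, respectively.*

For $h=0$, the span has at least two vertices, and we split it into two subpaths.

For the induction step, take $z$ and $R$ from Claim 2. By Claim 1, $z$ has descendants $z',z''$ at distance $a+1$ such that $Q_{z'}$ ends before $Q_{z''}$ begins. Apply the induction hypothesis to both. The two models are disjoint, and each meets $Q$ only inside its own span.

Merge their inner terminals along the part of $Q$ between the spans. Extend their outer terminals along $Q$ to the ends of $Q_x$. The ends of $R$ now lie in the two outer terminals. Its interior avoids $Q$ and $M_z$, and hence both models. So $R$ supplies the last edge of $O_{h+1}$.

Claim 3 shows that $O_h\in\mathcal C$ for all $h$, a contradiction. ∎

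**Theorem 8.** *If a minor-closed class $\mathcal C$ contains all paths and excludes an outerplanar graph, then $\mathcal C$-definability is PSPACE-complete.*

*Proof.* Lemmas 6 and 7 give the upper bound. When all nodes have the same value, a pattern returns either nothing or the same pairs as its word. On such data graphs $\mathcal C$-definability is definability by standard regular expressions, which is PSPACE-hard [1]. ∎

### 3.3 Lower bound

We need one reduction for all classes containing the outerplanar graphs. Its negative instances will therefore have no witness of any shape. As in the EXPSPACE lower bound of [17], a permutation of the data values lets a small automaton single out one of exponentially many blocks.

**Lemma 9.** *If $\mathcal P$ contains all one-page patterns without inequalities, then $\mathcal P$-definability is EXPTIME-hard.*

*Proof.* Fix an alternating polynomial-space machine for an EXPTIME-complete language [4], in which every non-halting configuration has two successors. On a given input, configurations are words in $\Lambda^n$, where $\Lambda$ is fixed and $n$ is polynomial.

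A *rule* has a head $c$ and zero or two premises. It has no premises if $c$ is accepting and halting. If $c$ is universal, its premises are the two successors of $c$. If $c$ is existential, its premises are two copies of one successor. The input is accepted if and only if there is a finite tree of rules for the initial configuration.

We use letters $\lambda,\bar\lambda$ and values $(i,\lambda)$, for $\lambda\in\Lambda$ and $1\le i\le n$. The *head block* and the *premise block* of $c\in\Lambda^n$ are

$$\mathrm{hd}(c)=(c_1,(1,c_1))\cdots(c_n,(n,c_n)),\qquad \mathrm{pr}(c)=(\bar c_n,(n,c_n))\cdots(\bar c_1,(1,c_1)).$$

A *step* is a head block followed by zero or two premise blocks. A *script* is a nonempty sequence of steps. It is *valid* if its first head is the initial configuration and every step spells a rule. Validity depends only on the letters.

The automaton $\mathcal A^+$ accepts all scripts. Fix $\lambda_0\in\Lambda$. The automaton $\mathcal A^-$ accepts a data word if its letters are those of a script and one of the following holds:

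1. that script is not valid;
2. some premise block carries the values of $\mathrm{pr}(\lambda_0^n)$, and no later head block carries the values of $\mathrm{hd}(\lambda_0^n)$.

Both automata have polynomial size. For the first condition, it suffices to guess a step and a constant number of cells at which it is wrong.

Suppose the input is accepted, and turn a tree of rules into a script. A leaf $c$ gives $W(c)=\mathrm{hd}(c)$. A node $c$ with children $c',c''$ gives

$$W(c)=\mathrm{hd}(c)\ \mathrm{pr}(c'')\ \mathrm{pr}(c')\ W(c')\ W(c'').$$

Let $p$ have the letters of the whole script. Join each cell of each premise block, by an equality arc, to the corresponding cell of the head block that starts the script of that child. The matched blocks are properly nested, and premise blocks are reversed. So $p$ is one-page. The script satisfies $p$. Any word satisfying $p$ fails condition 1 because of its letters, and fails condition 2 because of the arcs. Hence $p$ separates the automata.

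Suppose the input is rejected, and let $p$ be any pattern satisfied by a script $W$. If $W$ is not valid, then $\mathcal A^-$ accepts it. If $W$ is valid, some premise $c$ is not the head of a later step. Otherwise backward induction on the steps would give a tree of rules for every head.

Exchange the values $(i,c_i)$ and $(i,\lambda_0)$, for every $i$, throughout $W$. The resulting word satisfies $p$ and meets condition 2. So no pattern separates the automata. Lemma 5 completes the reduction. ∎

**Theorem 10.** *If a minor-closed class $\mathcal C$ contains all outerplanar graphs and excludes a planar graph, then $\mathcal C$-definability is EXPTIME-complete.*

*Proof.* The class has bounded treewidth [19], so Lemmas 6 and 9 apply. ∎

These two lemmas also apply to one-page patterns, and hence to REE. Unless PSPACE equals EXPTIME, this contradicts the PSPACE upper bound for REE in [17]. That bound rests on the claim that $n^2$ levels of nested tests suffice on a graph with $n$ nodes (Lemma 28 of the arXiv version). Its proof assigns to each relation that is new at level $i$ a strictly larger relation at level $i-1$. The larger relation need not be new at level $i-1$, so the argument cannot be iterated. We make no use of that claim.

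## 4 Queries with planar comparison graphs

In this section we prove undecidability. We begin with three lemmas about graphs, which we will use again in Section 5.

### 4.1 Crosses and weightings

A cycle in a graph $Y$ is *contractible* if it is null-homotopic in the complex obtained by filling every triangle of $Y$.

**Lemma 11.** *It is undecidable whether a given 4-cycle $C$ in a given graph $Y$ is contractible.*

*Proof.* The word problem for finitely presented groups is undecidable by the Novikov–Boone theorem [13]. Given a presentation and a word, attach a cylinder to the presentation complex along the word, and triangulate. The free end of the cylinder is a cycle $\gamma$ that is null-homotopic if and only if the word is trivial.

Glue to $\gamma$ an annulus made of two polygons, whose free boundary has two vertices and two edges. The result is a regular cell complex of dimension two. In its barycentric subdivision, any three pairwise adjacent vertices span a face. Let $Y$ be the 1-skeleton of this subdivision, and let $C$ be the subdivided free boundary. ∎

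We write $C=(\mathsf N,\mathsf E,\mathsf S,\mathsf W)$. A *cross* on a 4-cycle is a pair of vertex-disjoint paths, each joining two opposite vertices of the cycle. A cross uses no edge of the cycle, since every such edge has one end on each path.

A *weighting* of a graph assigns elements of $\mathbb Z_2$ to its edges. The weight of a walk is the sum of the weights of its edges. A weighting is *balanced* if every triangle has weight $0$.

We use the two paths theorem of Seymour [22] and Thomassen [24], in the form given in [8, Lemma 2]. If a graph $F$ has no cross on a 4-cycle $Z$, then it is a spanning subgraph of a graph of the following kind. Start with a plane graph $H$ with outer cycle $Z$, in which every inner face is a triangle and every triangle is a face. For each inner face $T$, add a possibly empty clique $X_T$ of new vertices, joined to the three vertices of $T$.

**Lemma 12.** *Suppose that $C$ is not contractible in $Y$. Let $\varphi:F\to Y$ be a homomorphism that maps a 4-cycle $Z$ of $F$ onto $C$. Then $F$ has a cross on $Z$, or it has a balanced weighting in which $Z$ has weight $1$.*

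*Proof.* Suppose that it has neither, and regard sets of edges as vectors over $\mathbb Z_2$. Every linear functional that vanishes on the triangles of $F$ vanishes on $Z$. So $Z$ is a sum of triangles of $F$.

Take $H$ and the cliques $X_T$ as above. Every triangle of $F$ lies in $T\cup X_T$ for some inner face $T$. Assign each triangle of the sum to one such face, and let $\sigma_T$ be the sum of those assigned to $T$. Then $Z=\sum_T\sigma_T$.

An edge with an end in $X_T$ occurs neither in $Z$ nor in any other $\sigma_{T'}$. It therefore does not occur in $\sigma_T$. Since all degrees in $\sigma_T$ are even, $\sigma_T$ is either empty or the boundary of $T$.

The boundaries of the inner faces are linearly independent, and their total sum is $Z$. Hence every $\sigma_T$ is the boundary of $T$. But $\sigma_T$ consists of edges of $F$, so $H$ is a subgraph of $F$. Thus $\varphi$ maps a triangulated disc with boundary $Z$ into $Y$, and $C$ is contractible, a contradiction. ∎

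A query can only tie together values at vertices, so we have to record weightings by finitely many vertex colours. The next lemma is a version for weighted graphs of the restricted homomorphism dualities of Nešetřil and Ossona de Mendez [16]. We include a direct proof.

**Lemma 13.** *For every $t$ there is a graph $\Theta$ with a balanced weighting that has the following property. Suppose that $F$ has no $K_{t,t}$ minor after deleting at most four vertices. Then for every balanced weighting of $F$ there is a weight-preserving homomorphism $F\to\Theta$.*

*Proof.* These graphs $F$ exclude $K_{t+4,t+4}$ as a minor, so their weak colouring numbers are bounded [10]. Explicitly, there is $q=q(t)$ such that each $F$ has a vertex order with this property: for each $v$, at most $q$ vertices $u$, including $v$, are the least vertex of a $u$–$v$ path of length at most $6$. Colouring greedily gives $\chi:V(F)\to\{1,\dots,q\}$ with $\chi(u)\ne\chi(v)$ for all such $u\neq v$.

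Direct each edge towards its smaller end. Let $R(v)$ be the set of vertices reachable from $v$ in at most three steps. Any two vertices of $R(v)$ are joined by a path of length at most $6$ on which the smaller one is least. So $\chi$ is injective on $R(v)$. Let $D_v$ be the weighted digraph $F[R(v)]$, with each vertex renamed by its colour. It is acyclic, and its weighting is balanced.

The vertices of $\Theta$ are all pairs $(\alpha,D)$, where $D$ is an acyclic digraph with a balanced weighting on a subset of $\{1,\dots,q\}$ containing $\alpha$. Put an arc $(\alpha,D)\to(\beta,D')$ when

- $\alpha\beta$ is an arc of $D$, and
- every arc of $D'$ on a directed path of length at most two from $\beta$ is an arc of $D$, with the same weight.

Give it the weight of $\alpha\beta$ in $D$. The map $v\mapsto(\chi(v),D_v)$ preserves arcs and weights.

A directed cycle of length at most three through $(\alpha,D)$ would, by the second condition, give a directed cycle in $D$. So $\Theta$ is a simple graph once directions are forgotten, and each triangle has a vertex $(\alpha,D)$ with arcs to the other two. The three weights of that triangle are those of a triangle of $D$, so their sum is $0$. ∎

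### 4.2 The reduction

**Theorem 14.** *For every $t\ge2$ there is an algorithm that turns a graph $Y$ and a 4-cycle $C$ in it into a data graph and a singleton relation with the following properties.*

1. *If $C$ is contractible, there is a two-page witness without inequalities.*
2. *Otherwise, the comparison graph of every witness has a $K_{t,t}$ minor.*

*Proof.* We construct automata $\mathcal A^+,\mathcal A^-$ and apply Lemma 5. Take $\Theta$ from Lemma 13. For each *cell* $(i,j)$ with $1\le i,j\le t$, take a separate copy $Y_{ij}$ of $Y$. The letters are the vertices of these copies, together with *link letters* $\ell_{ij}$ for $0\le i\le t$ and $1\le j\le t$.

A *cell word* for $(i,j)$ has the form

$$\mathsf W\ \ \ell_{i-1,j}\ \ U\ \ \ell_{ij}\ \ \mathsf E .$$

Here $\mathsf N,\mathsf E,\mathsf S,\mathsf W$ are taken in $Y_{ij}$, and $U$ lists the vertices of a walk from $\mathsf N$ to $\mathsf S$ in $Y_{ij}$. The four *terminals* of the cell are the first and last positions of the cell word and the first and last positions of $U$. We name them by their letters.

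A *grid word* lists one cell word for each cell, row by row. The index $j$ increases in odd rows and decreases in even rows. Each $\ell_{ij}$ with $1\le i<t$ occurs exactly twice.

Both automata check that the letters form a grid word. The automaton $\mathcal A^+$ also checks that each value equals its letter. The automaton $\mathcal A^-$ checks that the value at a letter $a$ has the form $(a,\theta)$, where $\theta$ is a vertex of $\Theta$, called the *colour* of the position. It then requires one of the following:

- **(a)** two occurrences of some link letter have different colours;
- **(b)** in some cell, the colours of $U$ form a walk in $\Theta$, and the colours of the terminals $\mathsf N,\mathsf E,\mathsf S,\mathsf W$ form a closed walk of weight $1$.

All these conditions are regular.

*Suppose that $C$ is contractible.* Up to backtracks, the closed walk $\mathsf{NWSEN}$ is then a concatenation $P$ of walks $g\tau g^{-1}$, where $g$ starts at $\mathsf N$ and $\tau$ goes once around a triangle. In every cell, let $U$ be $P$ followed by the walk $\mathsf{NES}$.

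A *reduction step* replaces a subwalk $xyx$ or $xyzx$ by $x$. There are two reductions of interest.

- The walk $U\,\mathsf E$ reduces to $\mathsf{NE}$. Remove the triangles $\tau$ and then all backtracks.
- The walk $\mathsf W\,U$ reduces to $\mathsf{WS}$ by removing backtracks alone. Indeed, up to backtracks it equals $\mathsf{WNWSENES}$.

Carry out each reduction on the corresponding positions of the cell word. At every step, put an equality arc between the two positions holding $x$, and keep the first of them. Positions strictly under an arc are never used again. So each reduction yields a family of arcs without crossings. Add an equality arc between the two occurrences of every repeated link letter, and call the resulting pattern $p$.

To see that $p$ is two-page, number the pages modulo $2$. Put the arc for $\ell_{ij}$ on page $i$. The link arcs for a fixed $i$ are nested, because consecutive rows run in opposite directions. Link arcs on one page with different values of $i$ involve disjoint pairs of rows.

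In cell $(i,j)$, put the first family on page $i-1$ and the second on page $i$. The first family lies to the right of $\ell_{i-1,j}$, and the second lies to the left of $\ell_{ij}$. So neither covers an end of a link arc on its own page, and no crossings arise.

The word of $\mathcal A^+$ with these letters satisfies $p$. Suppose that a word of $\mathcal A^-$ satisfies $p$ too. The link arcs rule out (a), so (b) holds in some cell. Write $\theta_{\mathsf N},\theta_{\mathsf E},\theta_{\mathsf S},\theta_{\mathsf W}$ for the terminal colours, and $\omega$ for weight in $\Theta$.

Because of the equality arcs, each reduction step removes a closed walk of length two or three from the sequence of colours. Such a walk has weight $0$, and removing it preserves the first and last colours. Therefore

$$\omega(U)+\omega(\theta_{\mathsf S}\theta_{\mathsf E})=\omega(\theta_{\mathsf N}\theta_{\mathsf E}),\qquad \omega(\theta_{\mathsf W}\theta_{\mathsf N})+\omega(U)=\omega(\theta_{\mathsf W}\theta_{\mathsf S}).$$

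Adding these equations shows that the closed walk of terminal colours has weight $0$, contrary to (b). So $p$ separates the automata.

*Suppose that $C$ is not contractible.* Let $p$ be satisfied by a word of $\mathcal A^+$, and assume that $\Gamma(p)$ has no $K_{t,t}$ minor. We show that a word of $\mathcal A^-$ also satisfies $p$.

A *class* is a connected component of the positions under the equality arcs. Contracting the classes gives a minor $F$ of $\Gamma(p)$. All positions of a class have the same letter, and every inequality arc joins positions with different letters. Hence *every* assignment of colours to the classes gives a word that satisfies $p$. We need one for which (a) or (b) holds.

If two occurrences of a link letter lie in different classes, we colour these differently and obtain (a). So assume that each link letter has a single class.

For each cell define a graph $F_{ij}$. Its vertices are the classes with a letter in $Y_{ij}$. Its edges join the classes of consecutive positions of $U$, and we add the 4-cycle $Z_{ij}$ on the classes of the terminals $\mathsf N,\mathsf E,\mathsf S,\mathsf W$. The letters give a homomorphism $F_{ij}\to Y$ that maps $Z_{ij}$ onto $C$. Every edge of $F_{ij}$ outside $Z_{ij}$ is an edge of $F$.

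Suppose that every $F_{ij}$ has a cross on $Z_{ij}$. These crosses lie in $F$.

- For each row $i$, take the union of its $\mathsf W$–$\mathsf E$ paths. It is connected, because the terminal $\mathsf E$ of a cell is followed by the terminal $\mathsf W$ of the next cell.
- For each column $j$, take the union of its $\mathsf N$–$\mathsf S$ paths and the classes of $\ell_{0j},\dots,\ell_{tj}$. It is connected, because in cell $(i,j)$ the terminal $\mathsf N$ is next to $\ell_{i-1,j}$ and the terminal $\mathsf S$ is next to $\ell_{ij}$.

These $2t$ sets are disjoint, since different cells use different vertices of $Y$-copies as letters. Row $i$ is adjacent to column $j$ through the step from $\mathsf W$ to $\ell_{i-1,j}$. This is a model of $K_{t,t}$ in $F$, a contradiction.

So some $F_{ij}$ has no cross on $Z_{ij}$. By Lemma 12 it has a balanced weighting in which $Z_{ij}$ has weight $1$. Deleting the four terminal classes leaves a subgraph of $F$, so Lemma 13 gives a weight-preserving homomorphism $F_{ij}\to\Theta$. Use it to colour the classes of this cell, and colour all other classes arbitrarily. Then (b) holds, and $p$ does not separate the automata. ∎

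**Corollary 15.** *It is undecidable whether a relation on a data graph is defined by $L(e_1)\cap L(e_2)$ for some REEs $e_1,e_2$. The same holds for unions of such intersections.*

*Proof.* Take $t=3$ in Theorem 14. Two-page patterns have planar comparison graphs, so a two-page witness exists if and only if $C$ is contractible. The relation is a singleton, so unions make no difference. Apply Lemmas 4 and 11. ∎

We can now assemble the classification.

**Theorem 16.** *For every fixed minor-closed class $\mathcal C$, the problem of $\mathcal C$-definability is*

1. *in P, if $\mathcal C$ excludes a path;*
2. *PSPACE-complete, if $\mathcal C$ contains all paths and excludes an outerplanar graph;*
3. *EXPTIME-complete, if $\mathcal C$ contains all outerplanar graphs and excludes a planar graph;*
4. *undecidable, if $\mathcal C$ contains all planar graphs and excludes some graph;*
5. *EXPSPACE-complete, if $\mathcal C$ contains all graphs.*

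*Proof.* In case 1 the patterns have bounded length. There are polynomially many of them, and each is evaluated in polynomial time. Cases 2 and 3 are Theorems 8 and 10.

In case 4, choose $t$ with $K_{t,t}\notin\mathcal C$. This is possible because every graph is a minor of some $K_{t,t}$. The relation of Theorem 14 is then $\mathcal C$-definable if and only if $C$ is contractible, which is undecidable by Lemma 11.

By Lemma 4, case 5 is the theorem of [17] that REM-definability is EXPSPACE-complete. ∎

## 5 Union of conjunctive queries

The same boundary appears for conjunctive queries, even without data values. Here a *conjunctive query* has a finite set of variables, a set of atoms $x\xrightarrow{a}y$ with $a\in\Sigma$, and a tuple of answer variables. A *match* maps the variables to nodes so that all atoms become edges, and it returns the image of the answer tuple. The *graph* of the query has all the variables as vertices, with an edge between distinct variables that share an atom.

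**Theorem 17.** *Fix a minor-closed class $\mathcal C$. Consider the problem of deciding whether a relation of any arity on an edge-labeled graph is defined by a union of conjunctive queries with graphs in $\mathcal C$. It is decidable if and only if $\mathcal C$ has bounded treewidth or contains all graphs. In the other cases it is undecidable already for one fixed arity, which depends on $\mathcal C$.*

*Proof.* For bounded treewidth, use the algorithm of Lemma 6, allowing loops and adding names for the answer variables. The equivalence in Courcelle's theorem can be computed from the number of names. For the class of all graphs, a relation is definable exactly when it is closed under endomorphisms, as the query describing the whole input graph shows (compare [17, Section 5]).

In the remaining cases, $\mathcal C$ contains all planar graphs [19] and excludes some $K_{t,t}$. Take $\Theta$ from Lemma 13. Given $(Y,C)$, take disjoint copies $(Y_{ij},C_{ij})$ for $1\le i,j\le t$. Let $X$ be their union, together with the edges $\mathsf E_{ij}\mathsf W_{i,j+1}$ and $\mathsf S_{ij}\mathsf N_{i+1,j}$. Every triangle of $X$ lies within one copy of $Y$.

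Let $H$ be the subgraph of $X$ formed by the cycles $C_{ij}$ and the added edges. It has $4t^2$ vertices, and a plane drawing in which every $C_{ij}$ bounds a face.

The input graph $G$ has two main parts. Both are labeled by ordered pairs $(x,y)$ of adjacent vertices of $X$.

- Part $A$ has nodes $V(X)$ and edges $x\xrightarrow{(x,y)}y$.
- Part $B$ has nodes $V(X)\times V(\Theta)$ and edges $(x,\theta)\xrightarrow{(x,y)}(y,\theta')$ for adjacent $\theta,\theta'$.

Let $\bar a$ list the vertices of $H$, as nodes of $A$. For a map $h:V(H)\to V(\Theta)$, let $\bar b_h$ list the nodes $(x,h(x))$ in the same order. Call $h$ *good* if it is a homomorphism under which every $C_{ij}$ has weight $0$. Put

$$S=\{\bar a\}\cup\{\bar b_h: h\text{ is good}\}.$$

For each good $h$, add a new node to $G$, with an edge labeled by a fresh letter $(h,k)$ to the $k$th entry of $\bar b_h$. A star-shaped query then defines $\{\bar b_h\}$. So $S$ is definable if and only if some query with graph in $\mathcal C$ returns $\bar a$ and returns nothing outside $S$.

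*Suppose that $C$ is contractible.* Van Kampen's lemma [13] gives a disc tiled by triangles, with a homomorphism to $Y$ that maps its boundary bijectively onto $C$. Glue a copy of this disc into each face $C_{ij}$ of $H$, and merge parallel edges. We obtain a connected planar graph $F$ and a homomorphism $\varphi:F\to X$ that is the identity on $H$.

Take the query with variables $V(F)$, answer variables $V(H)$, and an atom $u\xrightarrow{(\varphi(u),\varphi(v))}v$ for each edge $uv$. Every match lies within $A$ or within $B$. The only match in $A$ is $\varphi$, which returns $\bar a$. A match in $B$ gives a homomorphism $F\to\Theta$. Its restriction to $H$ is good, since each $C_{ij}$ is the sum of the triangles of its disc. So $S$ is definable.

*Suppose that $C$ is not contractible.* Consider a query with graph $F\in\mathcal C$, and a match $\varphi$ returning $\bar a$. Components of $F$ without answer variables can keep their match, so we disregard them. Then $\varphi$ is a homomorphism $F\to X$. The answer variables are distinct, and we identify them with the vertices of $H$.

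Every homomorphism $h:F\to\Theta$ gives a match $v\mapsto(\varphi(v),h(v))$ in $B$. It suffices to find one whose restriction to $H$ is not good, since the tuple it returns is then outside $S$.

Suppose first that some edge $xy$ of $H$ is missing from $F$. Identify $x$ with $y$, and apply Lemma 13 with the zero weighting. This gives $h$ with $h(x)=h(y)$. As $\Theta$ has no loops, $h$ is not a homomorphism on $H$.

Otherwise $H\subseteq F$. Let $F_{ij}$ be the subgraph induced on $\varphi^{-1}(Y_{ij})$. If every $F_{ij}$ had a cross on $C_{ij}$, the edges of $H$ would join these crosses into $t$ disjoint rows and $t$ disjoint columns, forming a model of $K_{t,t}$. So by Lemma 12, some $F_{ij}$ has a balanced weighting in which $C_{ij}$ has weight $1$.

Extend this weighting to $F$ by zero. It stays balanced, because every triangle of $F$ lies over a single copy of $Y$. Lemma 13 gives the required $h$.

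Hence $S$ is definable if and only if $C$ is contractible. ∎

The proof also covers query by example [2]. Take $\bar a$ as the only positive example, and the tuples $\bar b_h$ with $h$ not good as negative examples. For the classes in the undecidable case, it follows that the existence of a single fitting query with graph in $\mathcal C$ is undecidable.

## 6 Discussion

Among minor-closed restrictions on the shape of a query, bounded treewidth is exactly what keeps definability decidable. The results also limit query synthesis. In case 4 of Theorem 16, a proposed witness can be checked effectively, so no computable function of the input bounds the length of the shortest witness. By contrast, an unrestricted witness of doubly exponential length exists whenever any witness does [17]. Asking for a query with a simpler shape can therefore make it longer by more than any computable amount.

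Our reductions leave three questions open. First, Theorem 14 uses a number of data values that grows with the input, and we do not know whether a fixed number suffices. Second, intersections of three or more REEs exclude no minor, so our method does not settle their definability problem for a fixed number of intersections. Third, Theorem 17 uses arity $4t^2$, and it would be interesting to obtain the same classification for unary relations.
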